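# Truncated Emphatic Tournaments and the Trajectory Length Threshold in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Reinforcement Learning (RL) with a realizable but otherwise arbitrary value function class can be exponentially hard in the horizon, whether the log holds single transitions or whole trajectories. For a fixed discount factor and fixed coverage, this leaves two problems open. First, it is not known whether an $\varepsilon$-optimal policy can be learned from $O(\varepsilon^{-2})$ samples. Second, it is not known whether the rate depends on how many consecutive transitions are kept together. We answer both with truncated followon traces. Let $\gamma$ be the discount factor, $W$ the concentrability coefficient, and $1/C$ the smallest action probability of the behavior policy, with $\gamma^2C>1$. For stationary segments of $n$ transitions, the exponent of $1/\varepsilon$ in the minimax sample complexity is

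$$\max\Big\{2,\ \min\Big\{\frac{\ln C}{\ln(1/\gamma)},\ \frac{\ln W}{n\ln(1/\gamma)}\Big\}\Big\},$$

up to an error that vanishes uniformly in $n$ as $W\to\infty$. The $\varepsilon^{-2}$ rate becomes attainable at length $\ln W/(2\ln(1/\gamma))$, up to $O(\ln\ln W)$ steps. We also determine the optimal coefficient of $\varepsilon^{-2}$ up to powers of $\ln W$.

## 1. Introduction

An offline RL agent must find a good policy from a log produced by a different policy. The two most basic assumptions for this task are *realizability*, which says that a given class $\mathcal F$ contains the optimal action value function, and *concentrability*, which says that the log covers every reachable distribution. Classical guarantees also require $\mathcal F$ to be closed under the Bellman operator (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Xie and Jiang (2021) remove this requirement under a stronger form of coverage, and Foster et al. (2022) prove that the two basic assumptions alone do not give polynomial sample complexity.

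These works study independent transitions, whereas logs usually contain consecutive ones. Jia et al. (2024) show that finite horizon policy evaluation stays exponentially hard with whole trajectories, and conclude that trajectories offer no extra benefit in the worst case. Such hardness results let the horizon grow. Once the discount factor and the coverage are fixed, two problems remain.

1. **The rate.** Importance sampling learns an $\varepsilon$-optimal policy from $\varepsilon^{-q}$ trajectories, where $q$ grows linearly with the effective horizon. The known lower bounds neither force an exponent above $2$ nor suggest how to reach $2$.
2. **The segment length.** Importance sampling uses ever longer trajectories as $\varepsilon\to0$, while methods based on the Bellman equation use single transitions. It is not known what length is necessary, or whether cutting a log into transitions can change the optimal rate.

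Our starting point is an observation of Zhang and Whiteson (2022). They stabilize linear temporal difference (TD) learning with a followon trace of fixed finite length, and the required length does not depend on the target accuracy. We use such traces to compare candidate value functions. We then prove that, in this statistical problem, the length the traces need is essentially necessary for every algorithm.

We make three contributions. First, we introduce the Truncated Emphatic Tournament, which needs $O(\varepsilon^{-q}\ln|\mathcal F|)$ segments of length $n$ whenever $q\ge2$ and $\gamma^{qn}\min\{W,C^n\}<1$ (Section 4). To our knowledge, this gives the first $\varepsilon^{-2}$ guarantee from behavior trajectories under only realizability and concentrability that is independent of the number of states. Second, we construct instances whose short segments are uninformative except at very rare states (Section 5). Third, we combine the two bounds to determine the exponent, the threshold length, and the cost of the $\varepsilon^{-2}$ rate (Section 6). In particular, consecutive transitions can be polynomially more valuable than the same number of independent ones.

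## 2. Background

Measures on states are row vectors and functions of states are column vectors. Inequalities between vectors, and powers of vectors, are taken entrywise.

We consider a Markov Decision Process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$, and an initial distribution $d$. Taking action $A_t$ in state $S_t$ yields a reward $R_{t+1}\in[-1,1]$ and a state $S_{t+1}$, drawn jointly from a kernel $p(\cdot,\cdot\mid S_t,A_t)$. The state transition matrix of a stationary policy $\pi$ is $P_\pi$. For any policy, let

$$J(\pi)\doteq\mathbb E\Big[\sum_{t\ge0}\gamma^tR_{t+1}\,\Big|\,S_0\sim d,\ \pi\Big],\qquad J_*\doteq\max_\pi J(\pi).$$

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)\doteq\max_af(s,a)$, and let $\pi_f$ be the greedy policy. All ties are broken by a fixed rule. The optimal action value function $Q_*$ is the unique solution of

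$$Q_*(s,a)=\mathbb E[R_1+\gamma V_*(S_1)\mid S_0=s,A_0=a],\qquad V_*\doteq V_{Q_*}.\tag{1}$$

### 2.1 Offline Control from Segments

The learner receives $N$ independent *segments* $(S_0,A_0,R_1,\dots,R_n,S_n)$ of length $n$, where $S_0\sim d$ and actions follow a behavior policy $\mu$. Independent transitions correspond to $n=1$, and a single trajectory to $N=1$. The learner knows $\mu$, but not $p$ or $d$.

**Assumption 2.1.** The learner has a finite class $\mathcal F$ of functions from $\mathcal S\times\mathcal A$ to $[-1,1]$, and $Q_*\in\mathcal F$.

**Assumption 2.2.** $dP_\mu=d$, and $\mu(a|s)\ge1/C$ for all $(s,a)$.

**Assumption 2.3.** For every policy $\pi$, possibly history dependent, and all $t$ and $s$, we have $\Pr(S_t=s\mid S_0\sim d,\pi)\le Wd(s)$.

Assumption 2.3 is the usual all-policy concentrability, with the action part separated into $C$. Stationarity means that the log has exactly the occupancy measure of $\mu$, which strengthens our lower bounds. Section 4 explains how to drop it from the upper bound.

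Let $N_n(\varepsilon)$ be the smallest $N$ for which some algorithm achieves $\mathbb E[J_*-J(\hat\pi)]\le\varepsilon$ on every instance that satisfies Assumptions 2.1–2.3 and has $|\mathcal F|\le2^K$, where $K\ge1$ is an integer. The number of states is unrestricted. We suppress the dependence of $N_n(\varepsilon)$ on $\gamma,C,W,K$.

### 2.2 Followon Traces

Given importance sampling ratios $\rho_t$ and interests $i_t>0$, the followon trace is

$$F_t=i_t+\beta\rho_{t-1}F_{t-1}.$$

Sutton et al. (2016) introduce it with $\beta=\gamma$, and Hallak et al. (2016) allow a general $\beta$. Weighting states by its mean makes the Bellman operator of the target policy a contraction, but its variance can be infinite. Zhang and Whiteson (2022), building on a proof device of Yu (2012, 2015), keep only a fixed number of its most recent terms. The trace is then bounded, and the contraction survives if enough terms are kept.

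## 3. Open Problems in Offline RL with Only Realizability

We describe the two problems in terms of

$$q_C\doteq\frac{\ln C}{\ln(1/\gamma)},\qquad q_n\doteq\max\Big\{2,\min\Big\{q_C,\frac{\ln W}{n\ln(1/\gamma)}\Big\}\Big\},\qquad n_*\doteq\frac{\ln W}{2\ln(1/\gamma)}.$$

The case of interest is $q_C>2$, that is, $\gamma^2C>1$. With at least two actions, this holds whenever $\gamma>1/\sqrt2$.

The first problem concerns the rate. One can evaluate every $\pi_f$ by importance sampling (Kearns et al., 1999; Precup et al., 2000). This needs segments of length about $\ln(1/\varepsilon)/\ln(1/\gamma)$, and the per-decision estimator needs on the order of $\varepsilon^{-q_C}$ of them. For two equally likely actions and $\gamma=0.99$, the exponent is about $69$.

Faster rates have required more assumptions. Xie and Jiang (2021) obtain $\varepsilon^{-4}$ when every single next-state distribution is dominated by a multiple of $d$. Zanette (2023) obtains $\varepsilon^{-2}$ for evaluation when $\mathcal F$ is partly aligned with its Bellman image. The upper bound of Jia et al. (2024) involves the concentrability of an aggregated model that depends on $\mathcal F$.

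The second problem concerns $n$. The reduction of Jia et al. (2024) from transitions to trajectories changes the instance and lengthens its horizon. It therefore does not compare the two kinds of data on a fixed class of problems. In our notation, the question is how the growth of $N_n(\varepsilon)$ as $\varepsilon\to0$ depends on $n$.

## 4. Sufficiency: Truncated Emphatic Tournament

As in Xie and Jiang (2021), each candidate $f\in\mathcal F$ is tested against each opponent $g\in\mathcal F$. Our test correlates the TD error of $f$ with a power of $f-g$. The TD error of $Q_*$ has conditional mean zero, so $Q_*$ passes under any weighting by past events. Truncating the weight therefore introduces no bias. The weight only has to ensure that a bad $f$ fails against $g=Q_*$.

The algorithm has parameters $q\ge2$ and $\theta\in(0,1)$. Define

$$\beta\doteq\gamma^q\theta^{-1/n},\qquad\omega\doteq\frac{1-\theta}{n},\qquad\kappa\doteq\frac\omega q,\qquad B\doteq\frac{2nC}{\theta}\max\{1,\gamma^qC\}^{n-1}.$$

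For a pair $(f,g)$, let

$$D(s)\doteq\max_a|f(s,a)-g(s,a)|,$$

and let $\pi_{f,g}(s)$ be an action attaining this maximum. We use two importance sampling ratios,

$$\bar\rho_t\doteq\frac{\mathbb 1\{A_t=\pi_f(S_t)\}}{\mu(A_t|S_t)},\qquad\rho_t\doteq\frac{\mathbb 1\{A_t=\pi_{f,g}(S_t)\}}{\mu(A_t|S_t)}.$$

**Algorithm 1: Truncated Emphatic Tournament**

1. For every pair $(f,g)\in\mathcal F^2$ and every segment, set $I_0=F_0=1$. For $t=1,\dots,n-1$, compute
$$I_t=1+\beta\bar\rho_{t-1}I_{t-1},\qquad F_t=(1-\omega+\omega I_t)+\beta\rho_{t-1}F_{t-1}.$$
2. On the last transition of the segment, compute
$$G=\rho_{n-1}F_{n-1},\qquad X=(f-g)(S_{n-1},A_{n-1}),\qquad\delta=f(S_{n-1},A_{n-1})-R_n-\gamma V_f(S_n),$$
$$Y(f,g)=G\Big(|X|^{q-1}\operatorname{sgn}(X)\,\delta-\frac\kappa2|X|^q\Big).$$
3. Let $\bar Y(f,g)$ be the average of $Y(f,g)$ over the segments. Return $\hat\pi=\pi_{\hat f}$, where
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\bar Y(f,g).$$

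The trace $F_t$ follows the policy on which $f$ and $g$ disagree most, which handles the maximum in (1). Its interest contains a second trace $I_t$, which follows the policy that would be deployed. This second trace avoids an extra factor of $W$ when we convert the error of $f$ into the loss of $\pi_f$.

Write $\bar P\doteq P_{\pi_f}$ and $P\doteq P_{\pi_{f,g}}$. With $\omega_0\doteq1$ and $\omega_i\doteq\omega$ for $i\ge1$, define

$$m\doteq\sum_{i,j\ge0,\ i+j\le n-1}\omega_i\beta^{i+j}\,d\bar P^iP^j,\qquad M(f,g)\doteq\sum_sm(s)D(s)^q.$$

Our only requirement on the segment length is

$$\gamma^{qn}W_n\le\theta^2,\qquad\text{where }W_n\doteq\min\{W,C^n\}.\tag{2}$$

**Lemma 1.** *Under Assumption 2.2, we have $0\le G\le B$, and for every $\varphi:\mathcal S\times\mathcal A\to\mathbb R$,*

$$\mathbb E[G\,\varphi(S_{n-1},A_{n-1})]=\sum_sm(s)\,\varphi(s,\pi_{f,g}(s)).\tag{3}$$

*If Assumption 2.3 and (2) also hold, then $\beta\,mP\le m$.*

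Section B.1 gives the proof. The last inequality makes $\gamma P$ a contraction in $L_q(m)$, which lets the test separate $Q_*$ from the other candidates.

**Lemma 2.** *Let Assumptions 2.1–2.3 and (2) hold. For all $f,g\in\mathcal F$,*

$$\mathbb E\,Y(Q_*,g)=-\frac\kappa2M(Q_*,g),\qquad\mathbb E\,Y(f,Q_*)\ge\frac\kappa2M(f,Q_*),\qquad\big(J_*-J(\pi_f)\big)^q\le\frac{M(f,Q_*)}{\kappa^{q+1}}.$$

Section B.2 gives the proof. Since the trace is bounded, the second moment of $Y$ is at most a multiple of $M$, and Bernstein's inequality yields the following.

**Theorem 3.** *Let Assumptions 2.1–2.3 and (2) hold. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, Algorithm 1 satisfies*

$$\big(J_*-J(\hat\pi)\big)^q\le\frac{2^{q+7}B}{\kappa^{q+3}}\cdot\frac{\ln(4|\mathcal F|/\alpha)}{N}.$$

*Consequently,*

$$N_n(\varepsilon)\le\Big\lceil\frac{2^{q+9}BK}{\kappa^{q+3}\,\varepsilon^q}\Big\rceil.$$

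Section B.3 gives the proof. Neither (2) nor the bound involves the number of states or the smallest entry of $d$.

Stationarity is not essential here. For an arbitrary $d$, give transition $t$ the weight

$$G_t=\beta^t\sum_{i=0}^t\omega_i\,\bar\rho_0\cdots\bar\rho_{i-1}\,\rho_i\cdots\rho_t,$$

and sum the expression in step 2 over $t=0,\dots,n-1$. Then $\sum_tG_t\le B$, and (3) holds with $\sum_tG_t\varphi(S_t,A_t)$ inside the expectation. The second moment bound in Section B.3 follows by the Cauchy–Schwarz inequality. Theorem 3 thus holds with $W$ in place of $W_n$. This covers, for example, segments that start from the discounted occupancy measure of $\mu$.

## 5. Necessity: Ladders with Hidden Countdowns

In our instances, values grow geometrically along a ladder, and the learner has to find their sign. Each ladder state carries a hidden counter that ends the climb when it reaches zero. No policy can climb for long, which gives concentrability. The counter is distributed so that, within a short segment, a climb that ends at zero looks exactly like one that ends by accident. The two endings pay rewards with opposite means, which hides the sign.

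Assume $C\ge2$. Choose integers $n_0\ge1$ and $b\ge2$, and reals $\lambda\ge1$ and $q>2$. Set

$$h\doteq\Big(\sum_{j=0}^b\lambda^j\Big)^{-1},\qquad\eta\doteq\frac h{1-h},\qquad\Gamma\doteq\frac1{\gamma(1-2h)},\qquad\bar\ell\doteq n_0-1+b.$$

Note that $h\le1/3$. We require

$$\lambda\Gamma^q\le C,\qquad8(\bar\ell+1)\lambda^b\,\Gamma^{q\bar\ell}\le W.\tag{4}$$

**Counters.** Let

$$u_\ell\doteq h(1-h)^\ell\quad(0\le\ell\le n_0-1),\qquad u_{n_0-1+j}\doteq\lambda^ju_{n_0-1}\quad(1\le j\le b),$$

and $u_\ell\doteq0$ for $\ell>\bar\ell$. The definition of $h$ gives $\sum_{\ell\ge n_0-1}u_\ell=(1-h)^{n_0-1}$. Hence $u$ is a probability distribution, and

$$u_j=\eta\sum_{\ell>j}u_\ell\qquad(0\le j\le n_0-1).\tag{5}$$

**Levels.** For $0<\varepsilon\le\gamma/(14\Gamma)$, let $\Delta_k\doteq(7\varepsilon/\gamma)\Gamma^k$, and let $L\ge1$ be the largest integer with $\Delta_L\le1/2$. Let $w$ be the probability distribution on $\{0,\dots,L\}$ with $w_k\propto\Gamma^{-qk}$. For $0\le k\le L$ and $0\le\ell\le\bar\ell$, put

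$$x(k,\ell)\doteq w_ku_\ell,\qquad y(k,\ell)\doteq x(k,\ell)-\frac{1-\eta}{C}\,x(k-1,\ell+1),$$

where $x$ is zero outside this range. By (4), $x(k-1,\ell+1)\le\lambda\Gamma^qx(k,\ell)\le Cx(k,\ell)$. Thus $y>0$, and $z\doteq\sum_{k,\ell}y(k,\ell)$ lies in $[1/2,1]$. Define

$$\nu\doteq y/z,\qquad\bar\Delta\doteq\sum_{k,\ell}\nu(k,\ell)\Delta_k.$$

**Dynamics.** The states are hubs $o_1,\dots,o_K$ and ladder states $(i,\xi,k,\ell)$, where $i\in\{1,\dots,K\}$ and $\xi\in\{\pm1\}$. The actions are $\pm1$. At a ladder state we call $+1$ *climb* and $-1$ *quit*. For $\sigma\in\{\pm1\}^K$, the dynamics are as follows, where $v\doteq\sigma_i\xi\Delta_k$.

- At $o_i$, action $a$ pays $-\gamma\bar\Delta$ and leads to $(i,a,k,\ell)$ with $(k,\ell)\sim\nu$.
- Quitting pays $-1/2$ and leads to a uniformly random hub.
- Climbing with $k=L$ or $\ell=0$ causes a *fall* to a uniformly random hub. The reward is $\pm1$ with mean $v$.
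- Climbing with $k<L$ and $\ell\ge1$ causes a fall with probability $\eta$, and the reward is then $\pm1$ with mean $-v$. Otherwise the reward is $0$ and the next state is $(i,\xi,k+1,\ell-1)$.

The hub reached in a fall is independent of the reward. The behavior policy is uniform at hubs and climbs with probability $1/C$ at ladder states. For $C=2$ it is uniform everywhere. The initial distribution is

$$d(o_i)\doteq\frac z{K(1+z)},\qquad d(i,\xi,k,\ell)\doteq\frac{x(k,\ell)}{2K(1+z)}.$$

**Lemma 4.** *Under (4), this MDP satisfies Assumptions 2.2 and 2.3. Its optimal action value function $f_\sigma$ takes values in $[-1,1]$ and is given by*

$$f_\sigma(o_i,a)=\gamma\bar\Delta(\sigma_ia-1),\qquad f_\sigma((i,\xi,k,\ell),+1)=\sigma_i\xi\Delta_k,\qquad f_\sigma((i,\xi,k,\ell),-1)=-\tfrac12.$$

Section B.4 gives the proof. We take $\mathcal F=\{f_\sigma\}$, so no candidate depends on the counter. Let $\mathbb P_\sigma$ be the law of $N$ segments of length $n$ with all counters erased. Define

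$$\mathcal I_n(\varepsilon)\doteq\Big(\frac{14\Gamma\varepsilon}\gamma\Big)^q+\mathbb 1\{n>n_0\}\,\Big(\frac{14\varepsilon}{\gamma}\Big)^2\frac{(\Gamma^2/C)^{n_0}}{1-\Gamma^{2-q}}.$$

**Lemma 5.** *Under (4), if $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le Nn\,\mathcal I_n(\varepsilon)/K$.*

Section B.5 gives the proof. The first term of $\mathcal I_n$ comes from the top of the ladder. The second comes from long climbs, which short segments cannot contain. Following Foster et al. (2022) and Jia et al. (2024), we hide the counter by splitting each state into many randomly labelled copies.

**Theorem 6.** *Let $C\ge2$, let (4) hold, and let $0<\varepsilon\le\gamma/(14\Gamma)$. Then, for all $n\ge1$,*

$$n\,N_n(\varepsilon)\ge\frac K{8\,\mathcal I_n(\varepsilon)}.$$

*For $n\le n_0$, the same bound divided by $W$ holds even if the learner adaptively chooses all actions within the segments.*

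Section B.6 gives the proof. The last claim shows that short segments remain an obstacle even for a learner that has no need for importance sampling.

For a concrete case, take $C=2$, $W=5\times10^4$, and any $\gamma\ge0.99$. The choice $n_0=\lambda=1$, $b=10$, $q=3$ gives $\Gamma^3<1.89$ and $88\,\Gamma^{30}<4.9\times10^4$, so (4) holds. Learning from independent transitions then needs $\Omega(\varepsilon^{-3})$ samples. By Theorem 3, segments of a fixed length need only $O(\varepsilon^{-2})$.

## 6. Minimax Rates: The Segment Length Threshold

We now combine the two bounds.

**Theorem 7.** *Fix $\gamma\in(0,1)$ and $C\ge2$ with $\gamma^2C>1$. There is a constant $c_0$, depending only on $\gamma$ and $C$, such that the following hold for all $W\ge c_0$ and $K\ge1$.*

*(i) Threshold. If $n>n_*$, then $N_n(\varepsilon)=O(\varepsilon^{-2})$. If $n\le n_*-c_0\ln\ln W$, then $N_n(\varepsilon)=\Omega(\varepsilon^{-q})$ for some $q>2$.*

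*(ii) Cost. There is $\varepsilon_0=\varepsilon_0(\gamma,C,W)>0$ such that, for all $\varepsilon\le\varepsilon_0$,*

$$(\ln W)^{-c_0}\,\frac{KW^{q_C/2-1}}{\varepsilon^2}\ \le\ \min_{n\ge1}\,n\,N_n(\varepsilon)\ \le\ (\ln W)^{c_0}\,\frac{KW^{q_C/2-1}}{\varepsilon^2}.$$

*The upper bound holds at $n=\lceil n_*\rceil+1$.*

*(iii) Exponent. For every $\zeta>0$ there is $W_0=W_0(\gamma,C,\zeta)$ such that, for all $W\ge W_0$ and all $n\ge1$,*

$$q_n-\zeta\ \le\ \liminf_{\varepsilon\to0}\frac{\ln N_n(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\ln N_n(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ q_n.$$

Section B.7 gives the proof. The upper bounds in (i) and (iii) hold for every $W$. If instead $\gamma^2C<1$, Theorem 3 gives the $\varepsilon^{-2}$ rate already at $n=1$. We draw two conclusions.

1. **Keeping transitions together improves the rate.** For large $W$, the best worst-case loss from $T$ independent transitions is about $T^{-1/q_C}$. The same number of transitions, in segments longer than $n_*$, gives $T^{-1/2}$.
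2. **The benefit ends at the threshold.** The lower bound in (ii) covers every $n$, including one unbroken trajectory. For small $\varepsilon$, no use of the full history improves on Algorithm 1 with length $\lceil n_*\rceil+1$ by more than a power of $\ln W$. The factor $W^{q_C/2-1}$ is exponential in the effective horizon, which is consistent with the earlier hardness results.

## 7. Related Work

The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024), from which we borrow random state labels and layered constructions. Geometrically growing values go back to the divergence example of Tsitsiklis and Van Roy (1996), and also appear in Amortila et al. (2020). Liu et al. (2026) prove a lower bound for policy optimization from trajectories under single-policy coverage. The new ingredient in Section 5 is the countdown with property (5). It keeps the data stationary and the coverage fixed while the ladder grows with $1/\varepsilon$, and it hides the sign for a prescribed number of steps.

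Trajectories are known to help under stronger representation conditions. Tkachuk et al. (2024) obtain polynomial sample complexity when the action values of all policies are linear. We assume only $Q_*\in\mathcal F$.

Finite windows stabilize linear off-policy TD methods in Zhang and Whiteson (2022), Chen et al. (2022), and Lee (2024), and Guan et al. (2022) restart the followon trace periodically. These works give sufficient lengths for particular algorithms. Combining truncation with a general decay $\beta$ is suggested, but not analyzed, by Zhang and Whiteson (2022). Our contraction argument adapts that of Hallak et al. (2016) to $L_q$ norms, whose use in approximate dynamic programming goes back to Munos (2007). Hu and Wager (2023) derive minimax rates for windowed importance sampling in partially observed problems. There the window causes bias and has to grow with the sample size.

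## 8. Conclusion

Under realizability and concentrability, discounted offline RL admits the $\varepsilon^{-2}$ rate once segments are longer than $\ln W/(2\ln(1/\gamma))$. Truncated followon traces attain this rate, and no algorithm attains it with substantially shorter segments.

Some gaps remain. The exponent is matched only as $W\to\infty$, and the threshold is located only within $O(\ln\ln W)$ steps. The constants in Theorem 7 depend on $\gamma$ and $C$. Algorithm 1 needs the behavior probabilities and enumerates pairs from a finite class, so our guarantees are statistical rather than computational.

## Appendix A. Auxiliary Results

We use the following standard facts.

**Bernstein's inequality** (Boucheron et al., 2013). If $\bar Y$ averages $N$ independent copies of $Y$ and $|Y|\le Y_{\max}$, then for $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,

$$|\bar Y-\mathbb EY|\le\sqrt{\frac{2\Lambda\,\mathbb EY^2}{N}}+\frac{4Y_{\max}\Lambda}{3N}.$$

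**Testing** (Tsybakov, 2009). The two error probabilities of any test between $\mathbb P$ and $\mathbb P'$ sum to at least $1-\mathrm{TV}(\mathbb P,\mathbb P')$. Moreover, $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}$.

**Performance difference** (Kakade and Langford, 2002). For every policy $\pi$,

$$J_*-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V_*(S_t)-Q_*(S_t,A_t)\mid S_0\sim d,\pi\big].\tag{6}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $\rho_{j:k}=\rho_j\cdots\rho_k$, with empty products equal to one, and likewise for $\bar\rho$. Unrolling the first trace gives

$$1-\omega+\omega I_t=\sum_{i=0}^t\omega_i\beta^i\bar\rho_{t-i:t-1}.$$

Unrolling the second at $t=n-1$ gives

$$G=\sum_{i+j\le t}\omega_i\beta^{i+j}\,\bar\rho_{t-j-i:t-j-1}\,\rho_{t-j:t}.$$

By stationarity, $S_{t-j-i}\sim d$. The ratios in term $(i,j)$ change the policy to $\pi_f$ for the next $i$ actions, and to $\pi_{f,g}$ for the following $j+1$ actions. This proves (3).

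Each ratio lies in $[0,C]$. Grouping the terms by $l=i+j$ gives

$$0\le G\le C\sum_{l=0}^{n-1}(1+l\omega)(\beta C)^l\le B,$$

since $1+l\omega\le2$ and $\beta^l\le\gamma^{ql}/\theta$.

Every stationary policy satisfies $P_\pi\le CP_\mu$ entrywise. Together with $dP_\mu=d$ and Assumption 2.3, this implies

$$dP_{\pi_1}\cdots P_{\pi_n}\le W_n\,d\quad\text{for all }\pi_1,\dots,\pi_n.\tag{7}$$

By (2), $\beta^nW_n\le\theta$. Shifting the index $j$ in the definition of $m$, we obtain

$$\begin{aligned}\beta\,mP&=m-\sum_{i=0}^{n-1}\omega_i\beta^id\bar P^i+\beta^n\sum_{i=0}^{n-1}\omega_i\,d\bar P^iP^{n-i}\\&\le m-d+\theta(1+n\omega)\,d\\&=m-(1-\theta)^2d\le m.\qquad\blacksquare\end{aligned}$$

### B.2 Proof of Lemma 2

By (3), $\mathbb E[G|X|^q]=M(f,g)$. Both $G$ and $X$ are determined by the history $\mathcal H$ up to $A_{n-1}$. By (1),

$$\mathbb E[\delta\mid\mathcal H]=(f-Q_*)(S_{n-1},A_{n-1})-\gamma\,\mathbb E[(V_f-V_*)(S_n)\mid S_{n-1},A_{n-1}].$$

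This vanishes for $f=Q_*$, which proves the first claim.

Now let $g=Q_*$ and $M=M(f,Q_*)$. Then $|V_f-V_*|\le D$. Using (3), then the Hölder and Jensen inequalities, and finally Lemma 1,

$$\begin{aligned}\mathbb E\big[G|X|^{q-1}\operatorname{sgn}(X)\,\delta\big]&\ge M-\gamma\sum_sm(s)D(s)^{q-1}(PD)(s)\\&\ge M-\gamma M^{1-1/q}(mPD^q)^{1/q}\\&\ge(1-\gamma\beta^{-1/q})M.\end{aligned}$$

Concavity gives $1-\theta^r\ge r(1-\theta)$ for $r\in[0,1]$. Hence $1-\gamma\beta^{-1/q}=1-\theta^{1/(qn)}\ge\kappa$, which proves the second claim.

For the third claim, greediness gives $V_*(s)-Q_*(s,\pi_f(s))\le2D(s)$. By (6) and Jensen's inequality,

$$J_*-J(\pi_f)\le2\sum_{t\ge0}\big(\gamma^{qt}\,d\bar P^tD^q\big)^{1/q}.$$

Write $t=kn+i$ with $0\le i<n$. By (7), (2), and $\beta\ge\gamma^q$,

$$\gamma^{qt}d\bar P^t\le\theta^{2k}\gamma^{qi}d\bar P^i\le\theta^{2k}m/\omega.$$

Since $1-\theta^{2/q}\ge2(1-\theta)/q$ and $\omega\ge\kappa$,

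$$J_*-J(\pi_f)\le\frac{2n}{1-\theta^{2/q}}\Big(\frac M\omega\Big)^{1/q}\le\frac1\kappa\Big(\frac M\kappa\Big)^{1/q}.\qquad\blacksquare$$

### B.3 Proof of Theorem 3

Since $|\delta|\le3$, $|X|\le2$, and $\kappa\le1$, we have $|Y|\le4G|X|^{q-1}$. Thus

$$|Y|\le2^{q+1}B,\qquad\mathbb EY^2\le16B\,2^{q-2}\,\mathbb E[G|X|^q]=2^{q+2}BM(f,g).$$

Let $\Lambda=\ln(4|\mathcal F|/\alpha)$ and $\tau=2^{q+4}B\Lambda/(\kappa N)$. Apply Bernstein's inequality to the at most $2|\mathcal F|$ ordered pairs that contain $Q_*$. With probability at least $1-\alpha$, all of them satisfy

$$|\bar Y-\mathbb EY|\le\sqrt{\frac{2^{q+3}BM\Lambda}N}+\frac{2^{q+3}B\Lambda}{3N}\le\frac\kappa4M+\tau,$$

where we used $\sqrt{Mr}\le\kappa M/4+r/\kappa$ for $r\ge0$.

On this event, Lemma 2 gives $\max_g\bar Y(Q_*,g)\le\tau$. By the choice of $\hat f$,

$$\frac\kappa4M(\hat f,Q_*)-\tau\le\bar Y(\hat f,Q_*)\le\max_g\bar Y(\hat f,g)\le\tau.$$

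Hence $M(\hat f,Q_*)\le8\tau/\kappa$, and the last claim of Lemma 2 gives the high probability bound.

The algorithm does not depend on $\alpha$, so we may integrate the tail:

$$\mathbb E\big[(J_*-J(\hat\pi))^q\big]\le\frac{2^{q+7}B}{\kappa^{q+3}}\cdot\frac{\ln(4|\mathcal F|)+1}N.$$

The bound on $N_n(\varepsilon)$ follows from Jensen's inequality and $\ln(4\cdot2^K)+1\le4K$. $\blacksquare$

### B.4 Proof of Lemma 4

*Realizability.* Since $\Delta_k\le1/2$ and $\bar\Delta\le1/2$, the function $f_\sigma$ takes values in $[-1,1]$. Moreover, $V_{f_\sigma}$ equals $0$ at hubs and $v$ at ladder states. Equation (1) is immediate for hubs, for quitting, and for climbing with $k=L$ or $\ell=0$. In the remaining case, its right side is

$$-\eta v+(1-\eta)\gamma\Gamma v=\Big(-\frac h{1-h}+\frac1{1-h}\Big)v=v.$$

Thus $f_\sigma=Q_*$.

*Stationarity.* After one step of $\mu$ from $d$, the mass of $(i,\xi,k,\ell)$ is

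$$\frac{z\,\nu(k,\ell)+\frac{1-\eta}C\,x(k-1,\ell+1)}{2K(1+z)}=d(i,\xi,k,\ell).$$

The remaining mass is shared equally among the hubs, so $dP_\mu=d$. All action probabilities are at least $1/C$ because $C\ge2$.

*Concentrability.* Under any policy, the hubs are equally likely at every time. Hence $\Pr(S_t=o_i)\le1/K\le3d(o_i)$, and $W\ge3$ by (4).

Call a maximal stretch of consecutive ladder states a *run*. Since $\nu\le2x$, the probability that a run starts at a given time in $(i,\xi,k,\ell)$ is at most $2x(k,\ell)/K$. This also holds at time $0$.

To be in $(i,\xi,k,\ell)$ at time $t$, the current run must have started at time $t-j$ in $(i,\xi,k-j,\ell+j)$ for some $0\le j\le\bar\ell$. Since $u_{\ell+j}\le\lambda^bu_\ell$, we have $x(k-j,\ell+j)\le\lambda^b\Gamma^{q\bar\ell}x(k,\ell)$. Therefore

$$\Pr\big(S_t=(i,\xi,k,\ell)\big)\le\frac{2(\bar\ell+1)\lambda^b\Gamma^{q\bar\ell}}K\,x(k,\ell)\le W\,d(i,\xi,k,\ell),$$

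by (4) and $d(i,\xi,k,\ell)\ge x(k,\ell)/(4K)$. $\blacksquare$

### B.5 Proof of Lemma 5

Let $\sigma$ and $\sigma'$ differ in coordinate $i$. We apply the chain rule for KL divergence to the data with counters erased. Each step reveals the action, then the next visible state, then the reward.

*The posterior of the counter.* Suppose the current run began at level $k_0$ and has had $j$ successful climbs. Its initial counter has prior $\psi=u$ if the run began at time $0$, and prior $\psi\propto y(k_0,\cdot)$ otherwise. Below the top level, a climb succeeds with probability $1-\eta$ at every positive counter and never succeeds at zero. Given the visible past, the initial counter therefore has law proportional to $\psi_\ell\mathbb 1\{\ell\ge j\}$.

This law does not depend on $\sigma$. Hence the only conditional distributions that can depend on $\sigma_i$ are those of the rewards at falls from ladder $i$.

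*The reward at a fall.* For a fall from level $L$, the conditional mean is $\sigma_i\xi\Delta_L$. For a fall from level $k<L$, it is

$$\sigma_i\xi\Delta_k\cdot\frac{\psi_j-\eta\sum_{\ell>j}\psi_\ell}{\psi_j+\eta\sum_{\ell>j}\psi_\ell}.\tag{8}$$

By (5), this vanishes when $\psi=u$ and $j\le n_0-1$. The sequence $y(k_0,\cdot)$ is a linear combination of $(u_\ell)_\ell$ and $(u_{\ell+1})_\ell$. So (8) also vanishes for runs that begin after time $0$ when $j\le n_0-2$.

The KL divergence between two $\pm1$ variables with means $r$ and $-r$, where $|r|\le1/2$, is $|r|\ln\frac{1+|r|}{1-|r|}\le4r^2$. A fall from level $k$ thus contributes at most $4\Delta_k^2$, and contributes nothing when its conditional mean vanishes.

*Falls from the top.* At each time, level $k$ of ladder $i$ has probability at most $w_k/K\le\Gamma^{-qk}/K$. The maximality of $L$ gives $\Gamma^{-L}<2\Gamma\Delta_0$. The expected contribution of these falls per transition is therefore at most

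$$\frac{4\Delta_L^2\,\Gamma^{-qL}}K\le\frac{(2\Gamma\Delta_0)^q}K.$$

*Falls from below the top.* At time $t\le n-1$, a run that began at time $0$ has $j=t$, and any other run has $j\le t-1$. If $n\le n_0$, then (8) always vanishes.

If $n>n_0$, a nonzero value of (8) requires $j\ge n_0-1$. At time $t-n_0+1$, the chain must then have been at level $k'=k-n_0+1$ of ladder $i$, and it must have chosen to climb $n_0$ times in a row within the same run. This has probability at most $\Gamma^{-qk'}C^{-n_0}/K$. The expected contribution per transition is at most

$$\frac{4C^{-n_0}}K\sum_{k'\ge0}\Gamma^{-qk'}\Delta_0^2\,\Gamma^{2(k'+n_0-1)}\le\frac{(2\Delta_0)^2\,(\Gamma^2/C)^{n_0}}{K(1-\Gamma^{2-q})}.$$

Summing over the $Nn$ transitions and substituting $2\Delta_0=14\varepsilon/\gamma$ proves the lemma. $\blacksquare$

### B.6 Proof of Theorem 6

Suppose $Nn\le K/(8\mathcal I_n(\varepsilon))$. We show that every algorithm has expected loss above $\varepsilon$ on some instance.

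*Hiding the counters.* Let $U=4N^2(n+1)^2$, and let $\phi$ be a bijection from $\{0,\dots,\bar\ell\}\times\{1,\dots,U\}$ to a fixed set of labels. At every visit to a ladder state $(i,\xi,k,\ell)$, including an initial one, draw a fresh uniform index $\iota\in\{1,\dots,U\}$. Let the actual state be $(i,\xi,k,\phi(\ell,\iota))$.

This defines an MDP $\mathcal M_{\sigma,\phi}$. Splitting states uniformly preserves optimal values, stationarity, and the ratios in Assumption 2.3. By Lemma 4, every $\mathcal M_{\sigma,\phi}$ satisfies Assumptions 2.1–2.3. Its state space, behavior policy, and class $\mathcal F$ do not depend on $(\sigma,\phi)$.

Let $\bar{\mathbb P}_\sigma$ be the law of the data when $\phi$ is uniformly random, and reveal $\phi$ only as its values are needed. Until an index $\iota$ repeats, each new label is uniform among the unused labels, independently of everything else. We can therefore couple $\bar{\mathbb P}_\sigma$ with an ideal process, which attaches to data from $\mathbb P_\sigma$ an independent uniform sequence of distinct labels. The two agree unless an index repeats, and this has probability at most $N^2(n+1)^2/(2U)=1/8$.

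If $\sigma$ and $\sigma'$ differ in one coordinate, Lemma 5 gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le1/8$. Hence

$$\mathrm{TV}(\bar{\mathbb P}_\sigma,\bar{\mathbb P}_{\sigma'})\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.$$

*From testing to loss.* Draw $\sigma$ uniformly. The first action of $\hat\pi$ when started at $o_i$ is a randomized guess of $\sigma_i$. Pairing each $\sigma$ with its neighbor in coordinate $i$, as in Assouad's method, shows that this guess is wrong with probability at least $1/4$.

A wrong action at a hub has gap $2\gamma\bar\Delta\ge14\varepsilon$, and the hubs have total mass at least $1/3$. Keeping only the term $t=0$ of (6),

$$\mathbb E[J_*-J(\hat\pi)]\ge\tfrac13\cdot\tfrac14\cdot14\varepsilon>\varepsilon.$$

Some pair $(\sigma,\phi)$ attains at least this average.

*Adaptive actions.* Let $n\le n_0$ and let the learner choose the actions. The coupling is unchanged, and the ideal labels become part of the learner's internal randomness. Given that randomness and the visible past, the actions carry no further information about the counters or about $\sigma$. So (8) still holds, and it vanishes for every fall below the top.

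By Lemma 4, the top level of ladder $i$ now has probability at most $W\Gamma^{-qL}/K$ at each time. The bound of Lemma 5 therefore holds with an extra factor $W$. The argument above then applies whenever $Nn\le K/(8W\mathcal I_n(\varepsilon))$. $\blacksquare$

### B.7 Proof of Theorem 7

We first choose the parameters of the construction.

**Lemma 8.** *Let $2<q'<q_C$. There is $c_1=c_1(\gamma,C,q')\ge4$ with the following property. If $n_0\ge c_1$, $2<q\le q'$, and*

$$\ln W\ge qn_0\ln(1/\gamma)+c_1\ln n_0,\tag{9}$$

*then $\lambda$ and $b$ can be chosen so that (4) holds and $\gamma^{-1}\le\Gamma\le\gamma^{-1}e^{4/n_0}$.*

*Proof.* Let $\lambda=(\gamma^{q'}C)^{1/2}>1$, and let $b$ be the least integer with $\lambda^b\ge n_0$. Then $\lambda^b\le\lambda n_0$ and $b\le1+\ln n_0/\ln\lambda$. For large $n_0$, we have $2\le b\le n_0$ and $h\le1/n_0\le1/4$. Hence $(1-2h)^{-1}\le e^{4/n_0}$, which gives the bounds on $\Gamma$.

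For large $n_0$,

$$\lambda\Gamma^q\le\lambda\gamma^{-q'}e^{4q'/n_0}=Ce^{4q'/n_0}/\lambda\le C.$$

Since $\bar\ell+1=n_0+b\le2n_0$, we also have

$$\ln\big(8(\bar\ell+1)\lambda^b\Gamma^{q\bar\ell}\big)\le qn_0\ln(1/\gamma)+\ln(16\lambda n_0^2)+q'b\ln(1/\gamma)+8q'.$$

The last three terms are $O(\ln n_0)$, with constants depending only on $\gamma,C,q'$. $\blacksquare$

**Upper bounds.** If $q\ge2$ and $\gamma^{qn}W_n<1$, Theorem 3 applies with $\theta=(\gamma^{qn}W_n)^{1/2}$. This covers every $q>q_n$, and it covers $q=2$ when $n>n_*$. The upper bounds in (i) and (iii) follow.

For (ii), take $n=\lceil n_*\rceil+1$, $q=2$, and $\theta=\gamma$. Then (2) holds and $\kappa=(1-\gamma)/(2n)$. Since $(\gamma^2C)^{n_*}=W^{q_C/2-1}$, we have $B\le2nC^2W^{q_C/2-1}$. Theorem 3 gives

$$N_n(\varepsilon)\le\Big\lceil\frac{2^{17}C^2n^6}{(1-\gamma)^5}\cdot\frac{KW^{q_C/2-1}}{\varepsilon^2}\Big\rceil,$$

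and $n=O(\ln W)$.

**Lower bound in (i).** Take $q'=(2+q_C)/2$, let $c_1$ be as in Lemma 8, and set

$$c_2=\frac{2c_1}{\ln(1/\gamma)},\qquad n_0=\lfloor n_*-c_2\ln\ln W\rfloor,\qquad q=2+\frac1{n_0}.$$

For large $W$, we have $n_0\ge c_1$, $q\le q'$, and $\ln n_0\le2\ln\ln W$. Moreover,

$$qn_0\ln(1/\gamma)=(2n_0+1)\ln(1/\gamma)\le\ln W-4c_1\ln\ln W+\ln(1/\gamma).$$

So (9) holds for large $W$. Theorem 6 then gives $N_n(\varepsilon)=\Omega(\varepsilon^{-q})$ for every $n\le n_0$. This proves (i) once $c_0\ge c_2$.

**Lower bound in (ii).** With the same parameters,

$$1-\Gamma^{2-q}\ge1-\gamma^{1/n_0}\ge\frac{1-\gamma}{n_0},$$

and

$$(\Gamma^2/C)^{n_0}\le e^8(\gamma^2C)^{-n_0}\le e^8(\gamma^2C)^{1+c_2\ln\ln W}\,W^{1-q_C/2}.$$

The second term of $\mathcal I_n(\varepsilon)$ is therefore at most $(\ln W)^{c_3}W^{1-q_C/2}\varepsilon^2$ for large $W$, where $c_3$ depends only on $\gamma$ and $C$. The first term does not depend on $n$ and is $o(\varepsilon^2)$, because $q>2$. It thus obeys the same bound for $\varepsilon\le\varepsilon_0(\gamma,C,W)$. Theorem 6 gives the claim for all $n$ simultaneously.

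**Lower bound in (iii).** If $q_n\le2+\zeta$, the claim follows from (ii). Otherwise, set

$$q'=q_C-\zeta,\qquad q=q_n-\zeta\in(2,q'],\qquad n_0=\Big\lfloor\frac{\ln W}{q_n\ln(1/\gamma)}\Big\rfloor.$$

Since $q_n>2$, the definition of $q_n$ gives $n_0\ge n$ and $n_0\ge\ln W/\ln C-1$. In particular, $n_0\to\infty$ as $W\to\infty$, uniformly in $n$. Also,

$$\ln W-qn_0\ln(1/\gamma)\ge\zeta n_0\ln(1/\gamma).$$

The right side exceeds $c_1(\gamma,C,q')\ln n_0$ once $W\ge W_0(\gamma,C,\zeta)$. Lemma 8 and Theorem 6 now give $N_n(\varepsilon)=\Omega(\varepsilon^{-q})$. $\blacksquare$
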